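# Upper bounds with constant error for the Pallet Loading Problem when the pallet or the box has bounded aspect ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

The Pallet Loading Problem (PLP) asks how many $a\times b$ boxes fit orthogonally into an $L\times W$ pallet, where $L\ge W\ge a\ge b$. Its decision version is not known to lie in NP. We give an upper bound, computable in time polynomial in $\log L$, that exceeds the optimum by at most $C\min\{L/W,\,a/b\}$, where $C$ is an absolute constant. Hence the optimum can be found to within a constant number of boxes whenever the pallet or the box has bounded aspect ratio. We also show that the set packing bound has error $O(L/W)$. For pallets of bounded aspect ratio, this proves a weak form of a conjecture put forward by Letchford and Amaral, with a constant in place of one.

*Keywords:* Packing; Pallet loading; Upper bounds; Approximation

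## 1. Introduction

An instance of the Pallet Loading Problem (PLP) consists of integers $L\ge W\ge a\ge b>0$. One seeks the largest number OPT of $a\times b$ boxes that can be placed in an $L\times W$ pallet, without overlap and with sides parallel to those of the pallet. The input has only $O(\log L)$ bits, so a packing can be exponentially larger than the instance. The problem is not known to be in NP, nor to be NP-hard (Nelissen, 1993; Demaine et al., Problem 55).

Upper bounds are therefore central to the subject. Letchford and Amaral (2001) proved that the *packing bound*, obtained from the linear relaxation of a set packing formulation, dominates the area, Barnes and Isermann bounds. It was never more than one above OPT in their experiments, and they tentatively conjectured that this always holds. However, it is only known to be computable in pseudo-polynomial time.

Later work has been mainly computational; see the review by Silva et al. (2016). For example, Martins and Dell (2008) obtained packings within one box of the best known bound for all instances with area ratio below 101, and Friedrich (2026) used a dual certificate to solve an instance with 1038 boxes. The closest theoretical result is due to Barnes (1979), whose bound is exact when $a,b$ are fixed and the pallet is sufficiently large in both directions. This gives no guarantee when the box is part of the input. We know of no published polynomial-time bound whose error is independent of the number of boxes, even for square pallets and $a\le 2b$.

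We prove three results, in which all constants are absolute.

* If $a,b$ are coprime and $W$ is at least a constant times $ab$, the Barnes bound has error $O(1)$ (Theorem 1).
* For every instance, a relaxed instance whose Barnes bound has error $O(L/W)$ can be found in polynomial time. The packing bound is at least as good (Theorem 2).
* For every instance, a bound with error $O(a/b)$ can be computed in polynomial time (Theorem 3).

Section 2 recalls the known bounds that we use. Sections 3, 4 and 5 prove the three theorems in turn, and Section 6 says what remains unproved.

## 2. Known bounds and tools

### 2.1. Conventions

We allow real dimensions and draw the side $L$ horizontally. The *waste* of a packing is its uncovered area. Boxes and intervals are closed on the left and open on the right. We write $x_+=\max\{x,0\}$. Constants in $O(\cdot)$ are absolute and effective.

### 2.2. The Barnes bound of a relaxed instance

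For $c>0$, let $r=L\bmod c$, $s=W\bmod c$ and
$$A_c(L,W)=\min\{rs,\,(c-r)(c-s)\}.$$
In each argument, $A_c$ has period $c$ and Lipschitz constant $c$. The *Barnes bound* is $\lfloor (LW-\max\{A_a,A_b\})/ab\rfloor$.

A *partition* of $L$ is a pair of non-negative integers $(i,j)$ with $ia+jb\le L$. An instance $(L',W',a',b')$ is a *relaxation* if all partitions of $L$ and $W$ remain partitions of $L'$ and $W'$. Bounds from equivalent and relaxed instances are due to Dowsland (1984, 1985) and Exeler (1991).

A *fractional packing* gives non-negative weights to box positions so that each point is covered with weight at most one. The packing bound is the largest total weight on integer positions, rounded down.

**Lemma 1.** *The packing bound is at most the Barnes bound of any relaxation.*

**Proof.** Move each box corner $(x,y)$ to $(\phi(x),\phi(y))$, where $\phi(x)=\max\{ia'+jb':(i,j)\text{ is a partition of }x\}$. Since $\phi$ is monotone, $\phi(x+a)\ge\phi(x)+a'$ and $\phi(x+b)\ge \phi(x)+b'$, disjoint boxes stay disjoint. Pairwise intersecting rectangles have a common point, so fractional packings go to fractional packings.

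Now use the dual solution of Letchford and Amaral (2001), dropping the primes. Put the measure $dx$ on the lines $x+y\in a\mathbb Z$. Every box has measure $b$, and the pallet has measure $(LW-A_a)/a$. The same holds with $a$ and $b$ exchanged. □

### 2.3. Algorithmic tools

The vertices of the integer hull of a rational polygon can be listed in polynomial time (Harvey, 1999). Solvability of a fixed number of polynomial inequalities of fixed degree, in a fixed number of real variables, can be decided in polynomial time (Renegar, 1992).

## 3. The Barnes bound on large pallets

In this section $a\ge b$ are coprime integers, $P=ab$, and $K$ is a large integer constant. Every integer at least $P$ is a non-negative integer combination of $a$ and $b$. So an integer rectangle can be tiled if one side is a multiple of $P$ and the other is at least $P$.

We build packings from left to right, towards a wall at $x=0$. A *strand* is a horizontal line of equally oriented boxes. An H-strand has boxes of width $a$ and height $b$, and a V-strand has the other orientation. The front of the packing is a stack of strands. A strand has *credit* $c$ if its right end is congruent to $-c$ modulo its box width. Credit can be *discarded* by leaving a gap. A *bundle* is a set of adjacent strands of the same type and credit.

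Two adjacent bundles of different types can *cross*. Let the taller one end at $e$ and the other at $e+d$, with $d\ge0$. They continue in the opposite vertical order, each starting where the other ended. This leaves one hole, of area $d$ times the difference of their heights, and passes credit $d$ from the taller bundle to the other. By the Chinese remainder theorem, a suitable $e$ exists in every interval of length $P$. Hence any set of disjoint crossings with $d=O(P)$ can be made in one *round*, of length $O(P)$.

**Lemma 2.** *Consider a stack of at most 100 bundles, of total height at least $KP$, ending at integer distances at least $KP$ from the wall. If all H-bundles have credit in $[0,b)$, the packing can be continued to the wall with waste $O(P)$.*

**Proof.** It suffices to make all credits zero in $O(1)$ rounds with waste $O(P)$.

*Reduction.* A bundle of height $P$ can be given credit zero by a tiling. Adjacent strands of credit zero can be ended at a common multiple of $P$ and replaced by any stack of the same height. So we may assume the following. There are at most 100 *loaded* bundles, each of height less than $P$ and credit less than $b$. One band, the *workspace*, has credit zero and height at least $(K/100-1)P$. All other strands are V-strands of credit zero.

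Take the loaded H-bundles in order of distance from the workspace. Each crosses the V-bundles in its way with $d=0$. It then passes its credit to a V-bundle of the workspace that is shorter by less than $a$, at cost at most $P$. (If that bundle is empty, the credit is discarded.) It remains to clear the loaded V-bundles one at a time. Let $D_0$ be one, with $n_0<b$ strands and credit $d<b$.

*Transfers.* An H-bundle of $\lceil ja/b\rceil$ strands has height between $ja$ and $(j+1)a$. It can therefore take credit $c$ from a V-bundle of $j+1$ strands and deliver it to one of $j$ strands, with waste $ca$. It passes other V-bundles, and returns, by crossings with $d=0$. We call this a *transfer*.

*Parameters.* Put $b_0=b$, $b_{t+1}=\lceil b_t/2\rceil$ and $n_{t+1}=\lfloor n_t/2\rfloor-1$. Let $T$ be the last index with $n_T\ge2$. Put $f_0=\lfloor dn_0/b\rfloor-C$ for a large constant $C$. If $f_0<1$, we simply discard $d$. Otherwise define $k_{t+1}$ and $f_{t+1}$ by
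$$2f_t+2=k_{t+1}(n_{t+1}-1)+(f_{t+1}-1),\qquad 1\le f_{t+1}<n_{t+1}.$$
Then $k_t\le16$. Working backwards, put $c_T=0$ and $c_t=\lceil (k_{t+1}b_{t+1}+c_{t+1})/2\rceil$, so that $c_t=O(b/2^t)$.

With $\theta=\sum k_t4^{-t}$, the recurrences give $f_0=\theta n_0+O(1)$ and $c_0=\theta b+O(1)$, with constants independent of $C$. Thus $c_0n_0=bf_0+O(b)$. For large $C$ we have $c_0\le d$, and discarding $d-c_0$ costs $O(P)$.

*Stages.* Zone $0$ consists of $D_0$, the V-bundles between it and the workspace, and a V-bundle $R_0$ of $f_0$ strands. For $1\le t\le T$, zone $t$ consists of V-bundles $D_t,R_t,S_t$ with $n_t$, $f_t$ and $2f_{t-1}+2$ strands. Between zones $t$ and $t+1$ put a pool of $\lceil n_ta/b\rceil$ H-strands. The new bundles have total height $O(P)$ and fit in the workspace.

In stage $t$, for $0\le t<T$, the pool moves to one edge of zones $t$ and $t+1$, makes the following transfers, and returns.

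1. Two disjoint parts of $D_t$, of $n_{t+1}+1$ strands each, both send $c_t$ to $D_{t+1}$.
2. Both halves of $S_{t+1}$ send $b_{t+1}$ to $R_t$.
3. The bundle $S_{t+1}$ is cut into $k_{t+1}$ parts of $n_{t+1}-1$ strands and one of $f_{t+1}-1$ strands. The former each receive $b_{t+1}$ from $D_{t+1}$, and the last receives $b_{t+1}$ from $R_{t+1}$.

Discard $c_t$ on the unused strand of $D_t$, if there is one, and at most one unit on $D_{t+1}$ and $R_t$. The stage then changes the credits of $D_t,R_t,D_{t+1},R_{t+1}$ by $-c_t,+b_t,+c_{t+1},-b_{t+1}$, and changes nothing else. It takes $O(1)$ rounds and wastes $O(P/2^t)$.

A completed stage leaves each named bundle with uniform credit, so the order of the stages is immaterial. We run all even stages simultaneously, and then all odd stages. Afterwards the only changes in the workspace are credit $b\equiv0$ on $R_0$ and credit $-b_T$ on the $O(1)$ strands of $R_T$. The latter is cleared at cost $O(P)$, and $D_0$ has credit zero. □

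**Theorem 1.** *Let $a\ge b$ be coprime integers. If $K$ is a sufficiently large constant, every integer pallet with $L,W\ge Kab$ has a packing with waste at most $A_a(L,W)+O(ab)$.*

**Proof.** Let $r=L\bmod a$ and $s=W\bmod a$. Write $W=fa+gb$, and start $f$ V-strands at the left edge. In the remaining band, put a block of V-boxes with $\lfloor r/b\rfloor$ columns and $\lfloor gb/a\rfloor$ rows, followed by $g$ H-strands. The block wastes at most $rs$, and the H-strands have credit less than $b$. Lemma 2 gives total waste $rs+O(P)$.

Alternatively, arrange two tiled $iP\times(W-jP)$ rectangles and two tiled $(L-iP)\times jP$ rectangles as a pinwheel. They leave a central rectangle of size $(2iP-L)\times(2jP-W)$. After enlarging $K$, we can choose $i,j$ so that the first construction applies to it. This gives waste at most $(a-r)(a-s)+O(P)$. □

## 4. Pallets of bounded aspect ratio

### 4.1. Normalization

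Put $K'=4K$, suppose that $W\ge K'a$, and let $Q=\lfloor W/K'a\rfloor$. Continued fractions give coprime $k,l$ with $l\le Q$ and $|la-kb|\le b/(Q+1)$. Rescale so that $\min\{a/k,b/l\}=1$. The box then has sides $pu$ and $q$, where $\{p,q\}=\{k,l\}$ and $u=1+\zeta$ with $0\le\zeta\le\frac12$. From now on write
$$P=pq,\qquad M=\max\{p,q\},\qquad \eta=\zeta P .$$
The choice of $Q$ gives
$$W\ge K'P,\qquad \zeta W\le 4K'. \tag{1}$$
In particular $\eta W=O(P)$, which we use throughout.

An *H-box* now has width $pu$ and height $q$, and a *V-box* has the other orientation. The *value* $Z$ of a packing is $P$ times its number of boxes, so it covers area $uZ$. We record a partition with $i$ sides $pu$ and $j$ sides $q$ by its *level* $\ell=ip+jq$ and its *stretch* $x=ip$. Its length is $\ell+\zeta x$. The stretches possible at level $\ell$ are the members of one residue class modulo $P$ in $[0,\ell]$. We denote the residue by $x(\ell)\in[0,P)$.

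### 4.2. Two constructions

H-boxes tile a $(P+\eta)\times P$ *H-block*, and V-boxes tile a $P\times(P+\eta)$ *V-block*. We arrange blocks by the wrap-around rule of McNaughton (1959).

**Lemma 3.** *Let $N\ge r_1\ge\dots\ge r_m\ge0$ be integers. There is a packing, called a grid, whose $j$th row has $r_j$ H-blocks, $N-r_j$ V-blocks and length $NP+\eta r_j$. Its height is $mP+\eta\lceil m-\sum r_j/N\rceil$, and its top is flat if $N$ divides $\sum r_j$. The hole between rows $j$ and $j+1$ has area at most $\eta^2\min\{r_j,N-r_{j+1}\}$.*

**Proof.** Number the columns $0,\dots,N-1$. Assign the H-blocks to the columns cyclically, one row after another. Give each block the abscissa determined by the earlier blocks in its row, and the ordinate determined by the earlier blocks in its column.

Let $e=(r_1+\dots+r_j)\bmod N$. The top of row $j$ and the bottom of row $j+1$ lie at a common height in the columns before $e$, and $\eta$ higher in the others. Before column $e$, row $j$ has $\min\{r_j,e\}$ H-blocks and row $j+1$ has $(e+r_{j+1}-N)_+$, which is no more. So row $j+1$ steps up no later than row $j$, and it is no longer than row $j$. All claims follow. □

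**Lemma 4.** *Let one side of a rectangle be $\alpha\ge K'P$, and let the other admit a partition of level $e\in[K'P,(K'+1)P]$. Then it has a packing with $Z\ge e\alpha-A_M(\alpha,e)-O(P(1+\zeta\alpha))$.*

**Proof.** Lay strands parallel to the side $\alpha$ according to the partition, each of length $jP$ or $jPu$. Here $j$ is maximal with $\lfloor\alpha/u\rfloor-jP\ge KP$. In the rest, place the packing of $p\times q$ boxes in a $(\lfloor\alpha/u\rfloor-jP)\times\lfloor e/u\rfloor$ pallet given by Theorem 1, enlarged by the factor $u$. Then use the periodicity and Lipschitz property of $A_M$. □

### 4.3. The best relaxation

**Theorem 2.** *For every instance, one can find in polynomial time a relaxation whose Barnes bound is at most $\mathrm{OPT}+O(L/W)$. Consequently, the packing bound is at most $\mathrm{OPT}+O(L/W)$.*

**Proof.** Suppose first that $W<K'a$, and let $r=L\bmod a$, $s=W\bmod a$. Cut the pallet into $O(L/W)$ rectangles of sizes $a\times a$, $a\times s$ and $r\times a$. This can be done leaving only an $r\times s$ corner or, with a pinwheel, only an $(a-r)\times(a-s)$ hole. Each rectangle can be packed with waste less than $ab$. So the instance itself will do.

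Otherwise normalize. If $W=O(P)$, the instance itself will again do: apply Theorem 1 to $\lfloor L/u\rfloor\times\lfloor W/u\rfloor$ and enlarge, at an extra loss of $O(L)=O(PL/W)$. We may thus assume that $W/P$ exceeds any given constant.

For $z\ge0$, let $L_z$ be the maximum of $\ell+zx$ over partitions $(\ell,x)$ of $L$. Let $W_z$ be the maximum of $w+zy$ over partitions $(w,y)$ of $W$. The pallet $L_z\times W_z$ with box sides $p(1+z)$ and $q$ is a relaxation. Put $\delta=CP/W\le\frac1{10}$, with $C$ a large constant, and let $z$ minimize the convex piecewise linear function
$$\Phi(z)=L_z/L+W_z/W-(1+\delta)z .$$
This takes polynomial time, by Section 2.3. Partitions of level $\lfloor L/u\rfloor$ give
$$L_z\ge\lfloor L/u\rfloor+z(\lfloor L/u\rfloor-P), \tag{2}$$
and similarly for $W$. Hence $\Phi(z)\ge2-O(1/W)+z/2$. As $\Phi(0)\le 2$, we get $z=O(1/W)$. Put $B=1+(\zeta+z)L=O(L/W)$. Partitions attaining $L_z$ have level $L-O(B)$, and those attaining $W_z$ have level $W-O(1)$.

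Let $[h_-,h_+]$ and $[v_-,v_+]$ be the ranges spanned by $x/L$ and $y/W$ over these partitions. Optimality gives $h_++v_+\ge1+\delta$, and also $h_-+v_-\le1+\delta$ if $z>0$. Follow the path from $(h_-,v_-)$ through $(h_+,v_-)$ to $(h_+,v_+)$. It contains a point with
$$h+v\ge1+\delta,\qquad z(h+v-1-\delta)=0 .$$
At this point one side of the pallet uses a single partition, and the other uses a convex combination of two. Let $\bar\ell,\bar w$ be the mean levels. Then $L_z=\bar\ell+zhL$ and $W_z=\bar w+zvW$, whence
$$\frac{L_zW_z}{1+z}\le\bar\ell\bar w+z\big((1+\delta)LW-\bar\ell\bar w\big)+z^2LW=\bar\ell\bar w+O(PB).$$
Apply the Barnes bound with the box side corresponding to $M$. By scaling and the Lipschitz property, $P$ times that bound is at most $\bar\ell\bar w-A_M(L,W)+O(PB)$.

We now construct a packing of this value, up to $O(PB)$. Suppose that $W$ uses the single partition $(w,y)$, and $L$ uses $(\ell_k,x_k)$ with weights $\mu_k$ for $k=1,2$. Write $w=m_1P+m_2P+w_0$, where $K'P\le w_0<(K'+1)P$, $m_k\ge K'$ and $m_kP=\mu_kw+O(P)$.

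Band $k$ contains a grid with $m_k$ rows and $N_k=\lfloor\ell_k/P\rfloor-K'$ columns, having $\min\{N_k,\lfloor x_k/P\rfloor\}$ H-blocks per row. To its right there is room for a partition of level $\ell_k-N_kP$ and stretch $x(\ell_k)$. We fill that space by Lemma 4 with $\alpha=m_kP$, for which $A_M=0$. Above the two bands we use Lemma 4 with $\alpha=L$ and $e=w_0$.

The proportion of H-blocks in band $k$ is at least $(x_k-P)/L$. So the total height is at most
$$w+\zeta\big((1-h)W+O(P+PW/L)\big)\le w+\zeta y\le W,$$
provided $C$ is large. The value is at least $\bar\ell w-A_M(L,W)-O(PB)$.

If $L$ uses the single partition, transpose the construction. The rounding term becomes $O(PL/W)$, which is absorbed by the slack $\delta L$. In both cases the error is $O(B)$ boxes. Lemma 1 gives the last assertion. □

## 5. Boxes of bounded aspect ratio

For long pallets, the rounding in the last proof is too costly. We now determine the least waste to within $O(a^2)$ by a different method.

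### 5.1. Preliminary reductions

Replace $W$ by the length of its longest partition, which does not change OPT. If $W<K'a$, straight strands waste $O(a^2)$. Otherwise normalize as in Section 4.1, so that the permitted error is $O(M^2)$. By Theorem 1 we may assume $\zeta>0$. A column of $f$ V-boxes and $g$ H-boxes now has height exactly $W$. Its level is $w=pf+qg$.

The *gap* of a row that ends at distance $\xi$ from a wall is $\xi$ minus the length of the longest partition of $\xi$.

**Lemma 5.** *Suppose that a packing of height $W-O(1)\ge 2KP$ ends in a staircase of at most 20 steps. Suppose their distances from the wall lie between $2KP$ and $O(P)$ and differ by $O(M)$. Then it can be closed off at the wall with waste $O(M^2)$ plus the integral of the gap over the height.*

**Proof.** In each step taller than $4K'P$, fill the middle with vertical strands following the longest partition. Leave a margin of between $K'P$ and $2K'P$ at both ends. By (1), the waste beyond the gap is $O(P)$.

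What remains is $O(1)$ regions of height $O(P)$. In these, enlarge the boxes to $pu\times qu$, round all dimensions to multiples of $u$, and start a stack of $O(1)$ bundles at the staircase. Reduce the credit of each bundle below $\min\{p,q\}$ by a block of turned boxes, as in Theorem 1. These operations cost $O(M^2)$, and Lemma 2 applies. □

Let $\ell^*$ be the highest level of a partition of $L$, so that $L-\ell^*<1+\eta$. Suppose the boxes of a row so far have stretch $x$ and level at most $\ell-P$. Completing the row to level $\ell$ adds less than $P$ to the stretch, and adds exactly $x(\ell)$ if $x=0$. Hence
$$\text{gap}\le L-\ell-\zeta x\quad\text{whenever }\ell\le\ell^*\text{ and }x\le\big((L-\ell)/\zeta-P\big)_+ . \tag{3}$$

Gaps are always $O(1)$. So rows of total height $O(P)$ may be ignored, as may all gaps of size $O(\eta)$. Straight strands waste $O(W+M^2)$, so we may assume that $W/P$ is large, and hence that $\eta$ is small. By Theorem 2 we may also assume that $L/W$ is large.

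We distinguish two cases, according to which orientation is in the *minority* in the exact column. Throughout, $\gamma=1-\beta$ and $E=L/\Lambda$.

* **Case V** ($pf\le qg$). Put $(\sigma,t,s)=(f,p,q)$. Write $L=(n+\beta)u$ with $n$ an integer and $0\le\beta<1$. Put $\Lambda=\gamma u/\zeta$.
* **Case H** ($pf>qg$). Put $(\sigma,t,s)=(g,q,p)$, $n=\ell^*$, $\beta=\min\{1,L-n\}$ and $\Lambda=\beta/\zeta$.

Ignoring the factor $u$, there are $\sigma$ minority strands of height $t$, and majority strands have height $s$. A row of majority boxes has gap about $\beta$. A run of minority boxes of length about $\Lambda$ removes this gap, and there is room for about $E$ successive runs.

In Case H we may assume that $\zeta L$ is large. Indeed, at $z=10(\zeta+1/L)$, inequality (2) gives $h_-\ge0.85$. Also $v_-\ge pf/W\ge\frac13$, because the exact column attains $W_\zeta$. So the minimizer of $\Phi$ is at most this $z$, and the bound of Theorem 2 has error $O(1+\zeta L)$.

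### 5.2. A linear program with two constraints

Introduce $\lambda_0\ge0$, and $\lambda_{ij}\ge0$ for all integers $i\le\sigma$ and $j$. Informally, $\lambda_{ij}$ counts crossings of $i$ minority strands with $j$ majority strands, and $\lambda_0$ is the height never crossed. Put
$$\hat X=\sum\lambda_{ij}(ti-sj)_+,\qquad \hat Y=\lambda_0+\sum\lambda_{ij}(sj-ti)_+ .$$
Let $R$ be the optimal value of
$$\text{Minimize }\ \gamma\hat X+\beta\hat Y\quad\text{subject to}\quad\sum\lambda_{ij}\le E,\qquad\lambda_0+\sum sj\,\lambda_{ij}\ge w. \tag{4}$$
We call the two left-hand sides the *weight* and the *coverage*. Clearly $R\le\beta w$.

Let $\sigma_1=\lfloor\sigma/s\rfloor$. The pair $(\sigma_1s,\sigma_1t)$ costs nothing and covers $\sigma_1P$. Any solution can be made *normal* without increasing $\hat X$, $\hat Y$ or the weight, as follows. Replace a pair with $i<\sigma_1s$ by $(\sigma_1s,\max\{j,\sigma_1t\})$. Raise $j$ to $\lfloor ti/s\rfloor$, or lower it to $\lceil ti/s\rceil$ and move the excess to $\lambda_0$. Drop pairs with $j=0$, and scale away coverage above $w$.

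A normal solution has
$$\hat X,\hat Y\le w,\qquad t\sigma\hat X\le2Pw. \tag{5}$$
For the last inequality, note that either $t\sigma<P$ or every pair covers at least $t\sigma/2$. By (5), changing $\beta$ by $\varepsilon$ changes $R$ by at most $\varepsilon w$. Multiplying $E$ by $1-\varepsilon$ raises $R$ by at most $\varepsilon\beta w$.

Put $\kappa=W-(w-1)u=u-\zeta qg$. Call the instance *rigid* if no partition of $W$ has level above $w$ and, in Case V, $\kappa\ge0$.

In rigid Case V, one may also insert a slab of length $\tau$ consisting almost wholly of V-boxes. This wastes about $\kappa\tau$ and replaces the parameters by
$$\Lambda_\tau=\Lambda-\tau,\qquad\beta_\tau=\beta+\zeta\tau/u,\qquad\gamma_\tau=\zeta\Lambda_\tau/u,\qquad E_\tau=(L-\tau)/\Lambda_\tau .$$
Let $R_\tau$ be the value of (4) with these parameters, with $R_\Lambda=0$. Define
$$R^*=\min\{\kappa\tau+R_\tau:\ 0\le\tau\le\min\{\Lambda,4w\}\},\qquad \Omega_0=LW-u\ell^*w .$$
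We shall prove that the least waste is, to within $O(M^2)$,
$$\begin{cases}0&\text{if the instance is not rigid,}\\ R&\text{in rigid Case H,}\\ \max\{R^*,\Omega_0\}&\text{in rigid Case V.}\end{cases} \tag{6}$$

### 5.3. Packings

All packings below are stopped about $K'P$ from the wall and closed off by Lemma 5. The next lemma does not assume rigidity.

**Lemma 6.** *Either some packing has waste at most $R+O(M^2)$, or we are in Case V with $\zeta L=O(1)$ and some packing has waste at most $\Omega_0+O(M^2)$.*

**Proof.** We first reduce to $\zeta L\sigma_1P=O(w)$. Run straight strands until the stretch $x$ of the H-strands satisfies $\zeta x\bmod1\le\eta$, and close them off at an integer plus $2\eta$. By (3), this slab wastes $O(M^2)$. Its possible lengths are $O(1/\zeta)$ apart. If $\zeta L\sigma_1P/w$ is very large, remove such a slab so that this ratio becomes a large constant. The remaining pallet has $R=0$ and $\zeta L$ large, so it suffices to treat it.

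Put $m=\lfloor f/q\rfloor+\lfloor g/p\rfloor$ and $h=\lfloor g/p\rfloor/m$. Take a grid with $m$ rows and mean $r_j$ equal to $hN$, and lay the remaining strands straight. The total height is exactly $W$, and the holes of the grid have area at most $\eta^2N\sigma_1=O(1)$. For $\ell\le\ell^*$ define
$$N_\ell=\lfloor\ell/P\rfloor-K',\qquad r(\ell)=(\lfloor(L-\ell)/\eta\rfloor-1)_+ .$$
Let $\ell$ be the highest level with $r(\ell)\ge hN_\ell$. In Case V, $\ell\ge n$. In Case H, $\ell\ge L/u$, because $\zeta L$ is large and $h\le\frac23$. There are three possibilities.

(a) *$L/u\le\ell<\ell^*$.* Take $N=N_\ell$. The numbers $(r(\ell+1)-1)_+$ and $\min\{r(\ell),N\}$ lie on either side of $hN$, and by (3) both give gap $O(\eta)$. Using them in all rows but one, we get waste $O(M^2)$.

(b) *Case V and $\ell=\ell^*$.* Since $r(\ell^*)\le2/\eta$ and $h\ge\frac13$, we have $\zeta L=O(1)$. Take $N=N_\ell$ and all $r_j$ within one of $hN$. By (3), the waste is at most $W(L-\ell^*-\zeta hL)+O(M^2)=\Omega_0+O(M^2)$.

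(c) *Case V and $\ell=n<\ell^*$, or Case H and $\ell=n$.* In Case V put $N=N_{n+1}$ and $\rho=N-r(n+1)$. In Case H put $N=N_n$ and $\rho=r(n)$. A row with $\rho$ minority blocks has gap $O(\eta)$, and $\sigma_1N/m\le\rho\le\Lambda/P$. In Case V we have $1\le\rho\le\Lambda/P-K'+2$. In Case H, if $\Lambda<4P$, the grid used in (b) has gaps $O(\eta)$ and we are done. So assume $\Lambda\ge4P$ and $\rho\ge1$.

Put $\sigma_1N$ minority blocks in a grid of $\lceil\sigma_1N/\rho\rceil$ rows, with $\rho$ in each row but one. The band above it holds $\sigma-\sigma_1s<s$ minority strands and has height at most $(w-\sigma_1PE)_++O(P)$. If $\sigma_1PE\ge w$, we are done.

Otherwise take a normal optimal solution of (4). Fill its weight up to $E$ with the pair $(\sigma_1s,\sigma_1t)$, and subtract this pair from every pair. This gives a solution of cost $R$ and coverage at least $w-\sigma_1PE$, with $i\le\sigma-\sigma_1s$. We may take it basic, so that it uses at most two pairs. These have $0<i<s$ and $sj\le P$, and therefore $ti\ne sj$.

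We realize it by a relay. A bundle of $i$ minority strands runs for $J$ boxes and then crosses the next $j$ majority strands above it. It repeats this, so that successive runs start $I$ majority box widths apart. Choose $Js\in[\Lambda-3P,\Lambda-2P)$ and $I$ from the following table. Here $d$ is the end of the run minus the end of the majority bundle.

| | $ti>sj$ | $ti<sj$ |
|---|---|---|
| Case V | $It=Js,\quad d=-\zeta Js$ | $It=Js-1,\quad d=u-\zeta Js$ |
| Case H | $It=Js+1,\quad d=\zeta Js-1$ | $It=Js,\quad d=\zeta Js$ |

Since $\eta<1$, the sign of $ti-sj$ tells which bundle is taller, and the taller one always ends first. The hole has width $\gamma+O(\eta)$ in the first column of the table and $\beta+O(\eta)$ in the second.

A crossed strand continues as if it had contained $J$ minority boxes, so by (3) its gap is $O(\eta)$. An uncrossed majority strand has gap at most $\beta+O(\eta)$.

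Use the pair with larger $i$ first, and let unused minority strands run straight. There is room for $E(1-O(P/w))-1$ crossings, so rounding loses only $O(P)$ of coverage. We stop early if the majority strands run out. By (5), the total waste is at most $R+O(M^2)$. □

**Lemma 7.** *Some packing has waste at most (6) plus $O(M^2)$.*

**Proof.** Rigid Case H follows from Lemma 6.

Suppose the instance is not rigid, so that $\zeta w\ge1$. In Case V we have $\zeta qg\ge1$, and we take the longest partition of $W$ of level $w-1$. In Case H we take the longest partition of some level above $w$. Either way we obtain a column of height $W-O(\eta)$ whose minority boxes have total height at least $1/2\zeta$.

Build a grid on this column as in (b), with $N$ columns and proportion $h'$ of H-blocks. Close it off at length $(N+K')P+\eta(h'N+2)$, which makes the gaps at most $3\eta$. Consider this length modulo $u$ in Case V and modulo $1$ in Case H. Increasing $N$ by one moves it by a fixed step of size between $P/3w$ and $\eta$. So for some $N=O(w/P)$ the remaining length has residue in $[\eta,3\eta]$. The slab wastes $O(M^2)$. The rest has $R\le\beta w=O(P)$ and $\zeta L$ large, and Lemma 6 applies.

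Finally consider rigid Case V, and let $\tau$ be the least minimizer in the definition of $R^*$. If $\tau=0$, use Lemma 6. So let $\tau>0$. Then $\Lambda<L/2$, since otherwise $\kappa\ge\frac12$ and $R_0\le R_\tau+O(\tau w/L)$. Also $\sigma_1P(L-\tau)\le w\Lambda_\tau$, since otherwise a smaller $\tau$ would have $R_\tau=0$.

Take an integer $\tau_1=\tau+O(P)$ with $\tau_1\ge\tau+2K'P$. Fill a slab of length $\tau_1+\eta$ with straight strands, using the column of level $w-1$ with fewest H-boxes. It wastes $\kappa\tau+O(M^2)$. The remaining length $L'$ corresponds to $\Lambda'=\Lambda-\tau_1+P\in[\Lambda_\tau-O(P),\Lambda_\tau]$. Its value of (4) is therefore at most $R_\tau+O(P)$. (If $\Lambda'\le0$, its $\beta$ is $O(\eta)$.)

Apply Lemma 6 to it. If the second alternative occurs, note that $L'$ has a partition of level $n+1-\tau_1=(L'+\zeta\Lambda')/u$. So its $\Omega_0$ is at most $\zeta(t\sigma L'-w\Lambda')=O(\zeta PL)=O(P)$. □

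### 5.4. Lower bounds on the waste

Fix a rigid instance and a packing of value $Z$ and waste $\Omega$. For each abscissa $x$, let $F(x)$ count the minority boxes met by the vertical line at $x$. Let $w-\omega(x)$ be the level of all boxes met by it. Rigidity gives $\omega\ge0$.

Let $\Gamma$ consist of the points immediately to the left of $k+\zeta x(k)$, for $k\in\mathbb Z$. Exactly $\ell^*$ of them lie in $[0,L)$. Since $x(k+q)=x(k)$ and $x(k+p)\le x(k)+p$, each V-box spans exactly $q$ of them and each H-box spans at least $p$. Hence $Z\le\ell^*w$, that is,
$$\Omega\ge\Omega_0. \tag{7}$$

The next two proofs turn the packing into a solution of (4) by the same scheme. Write $w=tF+H+\omega$, with $H=w$ outside the pallet. Choose random points
$$x_{-1}<y_{-1}<x_0<y_0<\dots<x_n<y_n,$$
of which only the first two and the last lie outside the pallet. Split the indices into intervals, called *windows*. For each window put
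$$i=\sum\big(F(x_k)-F(y_k)\big),\qquad\Delta=\sum\big(H(y_k)-H(x_k)\big),$$
so that
$$\Delta-ti=\sum\omega(x_k)-\sum\omega(y_k). \tag{8}$$

Let $Y$ and $X$ be the expected totals of $\omega$ over all $x_k$ and all $y_k$, respectively. Let $\lambda_{ij}$ be the expected number of windows with this $i$ and with $\Delta=sj$. Then (8) gives $\hat X\le X$ and $\hat Y\le Y$. The first window will have $i\le0$, and we assign its coverage to $\lambda_0$. It remains to control the weight and to repair windows with $i>\sigma$ or $s\nmid\Delta$. For $\sigma\ge1$, put $T=2sw/t\sigma$.

**Lemma 8.** *In rigid Case H, $\Omega\ge R-O(M^2)$.*

**Proof.** We may assume $\beta\ge4\eta$, since $R\le\beta w$. The line at $x$ has uncovered length $u\omega+\zeta t(F-\sigma)$. Hence $F<\sigma$ implies $\omega\ge1$, and
$$\Omega=u\int\omega+\zeta t\int(F-\sigma)\ge(1-\zeta t\sigma)\int\omega. \tag{9}$$

Let $c$ be a translate of $\mathbb Z$, or $\Gamma$, restricted to the pallet. Each V-box spans exactly $q$ points of $c$, so $t\sum_c(F-\sigma)\le t\int(F-\sigma)+\int\omega+O(w)$. Together with $(\sigma-F)_+\le\sigma\omega$, this gives
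$$\zeta t\sum_c(F-\sigma)_+\le\Omega-\int\omega+\zeta t\sigma\sum_c\omega+O(1). \tag{10}$$

Put $\beta'=\beta-2\eta$ and $x_k=k+2\eta+((\theta+k\zeta)\bmod\beta')$, with $\theta$ uniform on $[0,\beta')$. If $\beta<1$, put $y_k=k+\theta'$ with $\theta'$ independent and uniform on $[\beta,1)$. If $\beta=1$, take the $y_k$ from $\Gamma$. Windows are the maximal runs in which $x_k$ advances by $u$. Each index $k\ge0$ starts one with probability $\zeta/\beta'$.

Each V-box spans $q$ points $y_k$, and on average $q$ points $x_k$. So the expected total of $\Delta$ is $w$. Only the last window can have $s\nmid\Delta$, and repairing it costs $O(M)$.

An H-box contributes at most one to $i$, because the points alternate. If it contributes one, it spans both the first $x_k$ of the window and the preceding $y_{k-1}$. Otherwise it would span fewer points $y$ in total than points $x$ of the window, whereas it spans at least $p$ of the former and at most $p$ of the latter. Thus $i\le F$ throughout $[y_{k-1},x_k]$.

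Lower each $i>\sigma$ to $\sigma$. Let $c$ be as in (10), independent of $\theta$, with a point in each interval $[y_{k-1},x_k]$. Then $\beta'\hat Y$ rises by at most the mean of the left side of (10). Replacing $\beta'$ by $\beta$, and scaling the weight down to $E$, costs $O(\eta w)$. Therefore
$$R\le\Omega+\Big(\gamma X+\beta'Y-\int\omega\Big)+\zeta t\sigma\,\mathbb E\sum_c\omega+O(P). \tag{11}$$
The bracket is at most zero.

If $\sigma<s$, take $c=\mathbb Z+\theta''$ with $\theta''$ uniform on $[\eta,2\eta)$. This range is disjoint from those contributing $\gamma X$ and $\beta'Y$. So the bracket is at most $-\eta\,\mathbb E\sum_c\omega$. Since $\zeta t\sigma\le\eta$, we are done.

If $\sigma\ge s$, take $c=\{y_k\}$. Then (11) suffices when $X\le2T$. Suppose $X>2T$, and use in (4) only $\lambda_0$ and the pair $(\sigma,\lfloor t\sigma/s\rfloor)$, giving the pair as much weight as is useful. This has $\hat X\le T$.

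* If $\lambda_0=0$, then $R\le\gamma T$. Now (9) suffices when $\zeta t\sigma\le\frac12$, and otherwise $T=O(M)$.
* If $\lambda_0>0$, then $R\le T+\beta w-\zeta t\sigma L$. Counting along the $y_k$ gives $Z\le nw-X$, so $\Omega=LW-uZ\ge\beta w-\zeta t\sigma L+X\ge R$. □

**Lemma 9.** *In rigid Case V, $\Omega\ge R^*-O(M^2)$.*

**Proof.** *Step 1: incomplete coverage.* Let $\tau\le3w$ and $\tau<\Lambda$. Suppose a solution for the parameters $\tau$ has weight at most $E_\tau$, cost $R'$ and coverage $w-D$. We claim that
$$R^*\le\kappa\tau+R'+O(D\min\{1,\Lambda_\tau/w\}). \tag{12}$$
If $\Lambda_\tau>w$, add $D$ to $\lambda_0$. If not, we may assume $D\le w/4$ and $R'\le\kappa\Lambda_\tau$, as otherwise the choice $\tau=\Lambda$ proves (12). Raise $\tau$ by $2D\Lambda_\tau/w$. This multiplies $E_\tau$ by at least $w/(w-D)$. Scaling the normalized solution by that factor proves (12). So a loss of coverage $O(M+M^2w/\Lambda_\tau)$ is harmless.

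*Step 2: stretching the axis.* We may assume $\Omega\le w$. The line at $x$ has uncovered length $\omega-\zeta t(F-\sigma)$. Where $F>\sigma$ we therefore have $\omega\ge1$, and the uncovered length is at least $\kappa$.

Let $\tau_0$ be the sum of the integer parts of the lengths of the components of $\{F>\sigma\}$. Then $\Omega\ge\kappa\tau_0$. Since $\kappa+\zeta w\ge1$ and $\zeta\Lambda\le u$, we have $\min\{\tau_0,\Lambda\}\le3w$. If $\tau_0\ge\Lambda-2$, then $R^*\le\kappa\Lambda\le\Omega+O(1)$. So assume $\tau_0<\Lambda-2$.

Project the boxes to the horizontal axis. Cut each V-box into $q$ *pieces* of length $1$ and mass $t$, and each H-box into $p$ pieces of length $u$ and mass $s$. The total mass is $Z$.

Let $\mathcal V$ be a largest family of V-pieces that can be pierced by $\tau_0$ points. Greedy piercing uses $\tau\le\tau_0$ points at mutual distance at least one. By maximality they pierce no other V-piece. Let $S$ be a union of $\tau$ disjoint unit intervals inside $\{F>\sigma\}$.

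Insert a segment of length $\zeta$ at each piercing point. The axis now has length $(n+\beta_\tau)u$. The pieces of $\mathcal V$ have length $u$, and the intervals of $S$ have length $1$ or $u$. Trim the H-pieces back to length $u$, adding the trimmed mass to $\omega$.

Let $F_0$ count the unpierced V-pieces, let $N_0$ be their number, and put $\omega'=\omega-1_S\ge0$. Integrating over the new axis gives $w(L+\zeta\tau)=uZ-\zeta tN_0+|S|+\int\omega'$. Hence
$$\Omega\ge\kappa\tau+\int\omega'-\zeta t\big(N_0-\sigma(L-\tau)\big)-O(1). \tag{13}$$

*Step 3: counting unpierced pieces.* Let $c$ be a translate of $u\mathbb Z$, restricted to the new axis. Let $\mathcal D$ be the set of its points at which $F>\sigma$ or $F\ne F_0$. Let $e\le\sum_c\omega'$ be the number of its points outside $S$ with $F>\sigma$. We claim that
$$\sum_{\mathcal D}F_0\le\sigma\big(|\mathcal D|-|c\cap S|+e\big). \tag{14}$$

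At most $e$ components of $\{F>\sigma\}$ contain more points of $c$ than the integer part $k$ of their original length. In such a component, $k$ points suffice to pierce all V-pieces lying inside it. At most $2\sigma$ other V-pieces meet it, because $F\le\sigma$ just outside both ends. By the maximality of $\mathcal V$, the $|c\cap S|+e$ points of $c$ with $F>\sigma$ thus meet at most $|\mathcal V|+2\sigma e$ V-pieces.

The other points of $\mathcal D$ meet at most $\sigma$ each. Every piece of $\mathcal V$ contains exactly one point of $\mathcal D$. This proves (14), which therefore also holds with $c$ in place of $\mathcal D$.

Averaging over all $c$ gives $N_0\le\sigma(L-\tau+\int\omega'+O(1))$. With (13) and $\Omega\ge\kappa\tau$, we obtain
$$\Omega\ge\kappa\tau+(1-\zeta t\sigma)_+\int\omega'-O(1). \tag{15}$$

*Step 4: windows.* Apply the window scheme on the new axis, with $F_0,\omega'$ in place of $F,\omega$. Thus $H$ is the mass of the H-pieces, of $\mathcal V$ and of $S$. Put $x_k=ku+\theta$ with $\theta$ uniform on $[0,\beta_\tau u)$. Independently, we make $y_k$ uniform on $I_k=[(k+\beta_\tau)u,(k+1)u)$, coupled as follows.

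Translation by one on the original axis maps part of $I_{k-1}$ into $I_k$, preserving measure. Let $\nu\le\zeta$ be the inserted length in $[ku,(k+1)u)$. The image misses only inserted segments, of measure at most $\nu$, and a set of measure at most $\zeta-\nu$ at the right end. Extend the map to a measure-preserving bijection, and let $y_k$ be the image of $y_{k-1}$. Start a new window whenever the extension is used. At each index this has probability at most $\zeta/\gamma_\tau u=1/\Lambda_\tau$.

We have $\int\omega'=u(\gamma_\tau X+\beta_\tau Y)$. An interval of length $u$ contains on average one $x_k$ and one $y_k$. An interval of length $1$ contains at most one $x_k$, and on average at least $1-1/\Lambda_\tau$ points $y_k$. Hence, summing over windows,
$$\mathbb E\sum\Delta\ge w-\tau/\Lambda_\tau,\qquad\mathbb E\sum i\le N_0/\Lambda_\tau. \tag{16}$$
No V-piece fits strictly between consecutive points $y_k$ of a window. So $i\le F_0(x_k)$ for a window starting at $k$.

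Call a window *regular* if $s\mid\Delta$ and its first $x_k$ is outside $\mathcal D$, where $c=\{x_k\}$. A regular window has $i\le\sigma$. If $s\nmid\Delta$, one of three things happens:

* the window is the last one;
* it has an end within $O(1)$ of $S$ or of a piercing point;
* it contains an interval of $S$ missed by all $x_k$.

The expected number of missed intervals is at most $\zeta\tau/\beta_\tau u\le1$. So on average $O(1+\tau/\Lambda_\tau)$ windows have $s\nmid\Delta$.

*Step 5: the case $\sigma\ge1$ and $Y\le T$.* Replace each irregular window by weight $i_+/\sigma$ on the pair $(\sigma,\lfloor t\sigma/s\rfloor)$, and add $(\Delta-ti_+)_+$ to $\lambda_0$. This keeps $\hat Y\le Y$. It raises $\hat X$ and lowers the coverage by at most $s$ per unit of weight.

By (14) and $|\mathcal D|=O(\tau+e)$, the weight introduced in this way is $O(1+(\tau+Y)/\Lambda_\tau)$. Since $\gamma_\tau\le\zeta\Lambda_\tau$ and $Y\le2Mw$, the cost is at most $\int\omega'+O(M^2)$. Again by (14), the total weight is at most
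$$\frac1{\Lambda_\tau}\,\mathbb E\Big(n+1-|\mathcal D|+\frac1\sigma\sum_{\mathcal D}F_0\Big)\le\frac{n-\tau+2+Y}{\Lambda_\tau}\le E_\tau+\frac{2+Y}{\Lambda_\tau}.$$

Normalize the solution and remove the excess weight, losing at most $t\sigma+s$ of coverage per unit. As $Y\le T$, the total loss of coverage is $O(M+M^2w/\Lambda_\tau)$. The resulting cost $R'$ satisfies $\zeta t\sigma R'=O(P)$, by (5) and $\hat Y\le T$. So (15) gives $\Omega\ge\kappa\tau+R'-O(M^2)$, and (12) finishes this case.

*Step 6: the case $\sigma=0$ or $Y>T$.* Using only $\lambda_0$ and the pair $(\sigma,\lceil t\sigma/s\rceil)$, we can cover $w-D$ at cost at most
$$\beta_\tau\max\{w-D-t\sigma E_\tau,\ T/2\},$$
where $T$ is read as $0$ if $\sigma=0$. If $t\sigma E_\tau\ge w$, take $D=0$. Then (15) suffices when $\zeta t\sigma\le\frac12$, and otherwise $T=O(M)$.

If $t\sigma E_\tau<w$, then $t\sigma\le\Lambda_\tau/2$. Average (14) over the translates $c$ that lie in the intervals $I_k$. This gives $N_0(1-1/\Lambda_\tau)\le\sigma(n-\tau+\tau/\Lambda_\tau+X)$, and so
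$$N_0\le\sigma(L-\tau)+2\sigma X+O(\sigma L/\Lambda_\tau).$$
Since $2\zeta t\sigma\le u\gamma_\tau$, substitution in (13) yields $\Omega\ge\kappa\tau+\beta_\tau Y-O(1)$. Substitution in (8) and (16) yields $Y\ge w-t\sigma E_\tau-O(w/\Lambda_\tau)$. So for some $D=O(w/\Lambda_\tau)$, the solution above costs at most $\beta_\tau Y$. Now (12) completes the proof. □

### 5.5. The bound

**Theorem 3.** *For every instance, one can compute in time polynomial in $\log L$ an integer $U$ with*
$$\mathrm{OPT}\le U\le\mathrm{OPT}+C\min\{L/W,\ a/b\},$$
*where $C$ is an absolute constant.*

**Proof.** By Theorem 2, it suffices to attain error $O(a/b)$ and take the smaller of the two bounds. In each case excluded in Section 5.1, the area bound, the Barnes bound or the bound of Theorem 2 does so. In the remaining cases, Lemmas 7–9 and (7) show that (6) is within $O(M^2)$ of the least waste. This amounts to $O(M^2/P)=O(a/b)$ boxes.

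It remains to evaluate (6). The exact column, $\ell^*$ and rigidity are found from integer hulls of polygons. Normal solutions of (4) use integer points of two polygons, on which $ti\ge sj$ and $ti\le sj$ respectively. The cost is linear on each, so only the polynomially many vertices of their integer hulls are needed.

A basic solution uses at most two such vertices. For each choice of two, the problem has at most four real variables, including $\tau$, and constraints of degree at most two. Binary search with the decision procedure of Section 2.3 finds its value to within one. The choice $\tau=\Lambda$ is checked separately. □

## 6. Conclusions

If the pallet or the box has bounded aspect ratio, the optimal value of the PLP can be found in polynomial time to within a constant number of boxes. For pallets of bounded aspect ratio, classical ideas already give such a bound: it is enough to apply the Barnes bound to one well-chosen relaxation. The packing bound inherits this guarantee, which gives a partial explanation of its observed accuracy.

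Three limitations should be noted. First, we have not estimated the constants, and those arising from the proofs are large. In particular, we have not proved the conjectured error of one for the packing bound. Second, our guarantee is not constant when $L/W$ and $a/b$ are both unbounded. Third, our results do not decide whether the exact problem lies in P or in NP.

## References

Barnes, F.W., 1979. Packing the maximum number of $m\times n$ tiles in a large $p\times q$ rectangle. Discrete Mathematics 26, 93–100.

Demaine, E.D., Mitchell, J.S.B., O'Rourke, J. (Eds.). The Open Problems Project, Problem 55: Pallet loading.

Dowsland, K.A., 1984. The three-dimensional pallet chart: An analysis of the factors affecting the set of feasible layouts for a class of two-dimensional packing problems. Journal of the Operational Research Society 35, 895–905.

Dowsland, K.A., 1985. Determining an upper bound for a class of rectangular packing problems. Computers and Operations Research 12, 201–205.

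Exeler, H., 1991. Upper bounds for the homogeneous case of a two-dimensional packing problem. Zeitschrift für Operations Research 35, 45–58.

Friedrich, N., 2026. 1038 A10s fit into one A0. In: Fun with Algorithms (FUN 2026), LIPIcs 366, Article 18.

Harvey, W., 1999. Computing two-dimensional integer hulls. SIAM Journal on Computing 28, 2285–2299.

Letchford, A.N., Amaral, A., 2001. Analysis of upper bounds for the Pallet Loading Problem. European Journal of Operational Research 132, 582–593.

Martins, G.H.A., Dell, R.F., 2008. Solving the pallet loading problem. European Journal of Operational Research 184, 429–440.

McNaughton, R., 1959. Scheduling with deadlines and loss functions. Management Science 6, 1–12.

Nelissen, J., 1993. New approaches to the pallet loading problem. Working Paper, RWTH Aachen.

Renegar, J., 1992. On the computational complexity and geometry of the first-order theory of the reals, Part I. Journal of Symbolic Computation 13, 255–299.

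Silva, E., Oliveira, J.F., Wäscher, G., 2016. The pallet loading problem: A review of solution methods and computational experiments. International Transactions in Operational Research 23, 147–172.
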